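\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sbuf}{\mathcal{S}_{\mathsf{buffer}}}
\newcommand{\Sboost}{\mathcal{S}_{\mathsf{booster}}}
\newcommand{\mymid}{\,|\,}
\newcommand{\sbar}{\overline{s}}

\title{A Short Proof That Softmax Policy Gradient Methods\\ Can Take Exponential Time to Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax policy gradient (PG) method converges to an optimal policy in tabular Markov decision processes (MDPs), but it may do so very slowly. Li, Wei, Chi and Chen showed that on a $\gamma$-discounted MDP with state space $\cS$ and three actions, the method with stepsize $\eta$ can need
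\[
\frac{1}{\eta}\,|\cS|^{2^{\Omega\left(\frac{1}{1-\gamma}\right)}}\ \text{iterations}
\]
to reach constant accuracy, even with exact gradients and uniform initialization. Their proof follows the trajectory through several stages. We give a short, self-contained proof of the full theorem. In a variant of their MDP, one action is worth a fixed mixture of the other two plus a small bonus. This identity yields a potential function that never decreases, and the potential replaces the tracking of the trajectory. The proof also lowers the required number of states from order $(1-\gamma)^{-6}$ to order $(1-\gamma)^{-1}$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Policy gradient (PG) methods \citep{williams1992,sutton2000} maximize the value of a parameterized policy by gradient ascent. Although the objective is not concave, the tabular softmax version converges to a global optimum \citep{agarwal2021}, and its error after $t$ iterations is $O(1/t)$ \citep{mei2020global}. The constant in this rate depends on the smallest probability that the iterates ever give to an optimal action. The rate therefore leaves open how the running time scales with the number of states $|\cS|$ and the effective horizon $\frac{1}{1-\gamma}$.

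\citet{li2023} proved that the running time can be doubly exponential in the horizon. This separates softmax PG from natural PG, whose iteration complexity is polynomial in the horizon and independent of $|\cS|$ \citep{agarwal2021}. The idea is easy to state: along a chain of states, the delay at one state is raised to a power larger than one further up the chain. The proof, which is the only one we know of, takes nineteen lemmas and six appendices. It has to establish the order in which neighboring states improve, and then follow three logits through each of the resulting stages. This paper addresses the following question:
\begin{center}
\emph{Can the delay be shown to blow up without following the trajectory of the algorithm?}
\end{center}

\subsection{Main result}

We show that one monotone quantity is enough. Below, $V^\star$ is the optimal value function and $V^{(t)}$ is the value function of the $t$-th iterate; Section~\ref{sec:background} gives the definitions.

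\begin{theorem}\label{thm:main}
Let $0.96<\gamma<1$ and $|\cS|\ge 2^{400}/(1-\gamma)$. There is a $\gamma$-discounted MDP with state space $\cS$, at most three actions per state and rewards in $[-1,0]$ that has the following property. For every stepsize $0<\eta\le(1-\gamma)^2/2$, the softmax PG method with exact gradients, a uniform initial state distribution and a uniform initial policy satisfies
\begin{equation}\label{eq:main}
\frac{1}{|\cS|}\sum_{s\in\cS}\big[V^\star(s)-V^{(t)}(s)\big]\ge 0.08
\qquad\text{for all}\quad
t\le\frac1\eta\,|\cS|^{2^{\frac{1}{500(1-\gamma)}}}.
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~1 of \citet{li2023} assumes $0.96<\gamma<1$, $\eta<(1-\gamma)^2/5$ and $|\cS|\ge c_3(1-\gamma)^{-6}$, and allows rewards in $[-1,1]$. It asserts that an average error of $0.07$ requires $\frac{c_1}{\eta}|\cS|^{2^{c_2/(1-\gamma)}}$ iterations, for some universal constants $c_1,c_2,c_3>0$. Theorem~\ref{thm:main} implies this with $c_1=1$, $c_2=1/500$ and $c_3=2^{400}$. We chose the constants to keep the arithmetic short.
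\end{remark}

\paragraph{Comparisons with the prior proof.}
The architecture of the hard instance is due to \citet{li2023}. We keep their four kinds of states (buffer, primary, adjoint and booster) and their device of two nearly tied suboptimal actions. We also keep their plan of proving a superlinear recursion for crossing times, with the gain coming from the conservation of the sum of the logits. Our main change to the instance is that the two non-terminating actions of a primary state lead to the \emph{same} adjoint state, whereas theirs lead to different ones. Table~\ref{tab:compare} lists what this saves.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{li2023} & this paper\\
\midrule
state $s$ responds to & states $s-1$ and $s-2$ & state $s-1$\\
bounds on crossing times & lower and upper & lower only\\
visitation bounds & proved along the trajectory & valid for every policy\\
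monotonicity of $V^{(t)}$ & used & not used\\
after the initial stage & three more stages, with inductions & one stopping time\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Crux of our argument.}
At a primary state, the Q-values of the three actions obey
\[
Q_2=(1-p)Q_0+pQ_1+p^2
\]
under every policy, for a small fixed $p>0$. Let $\theta_0,\theta_1,\theta_2$ be the logits of these actions. To first order, a PG step lowers each $e^{-\theta_i}$ by a common multiple of the advantage of action $i$. As a result,
\[
\Phi=(1-p)e^{-\theta_0}+pe^{-\theta_1}-e^{-\theta_2}
\]
increases at every iteration, whatever happens in the rest of the MDP. Once $\Phi$ is large, the policy can reach the optimal action only by first passing very close to a suboptimal vertex of the simplex. Getting that close to a vertex takes a long time.

\subsection{Other related works}

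\paragraph{Convergence rates.}
\citet{mei2020global} complemented their upper bound with an $\Omega(1/t)$ lower bound, and \citet{liu2024} extended both to all constant stepsizes. Our Lemma~\ref{lem:speed} is an elementary form of this $1/t$ barrier, which we apply at a suboptimal vertex. \citet{klein2024} avoid the exponential lower bound by combining PG with dynamic programming.

\paragraph{Softmax dynamics in bandits.}
The attraction of suboptimal vertices was studied by \citet{mei2020escaping} and \citet{mei2026}. \citet{wang2026} show that a $K$-armed bandit whose optimal arm starts with probability $x$ can need $\Omega(x^{-(K-1)})$ steps. They use probability-ratio identities and the conserved logit sum to exhibit, for fixed rewards, the kind of detour that our potential forces for changing Q-values. In a diffusion model, \citet{lattimore2026} uses $e^{-\theta}$ to bound logits from below. Following \citet{baudry2025}, he also controls two-armed regret through the growth of a logit, which is how we treat the adjoint states. We do not rely on any of these results.

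\subsection{Paper organization}

Section~\ref{sec:background} fixes notation and Section~\ref{sec:mdp} describes the MDP. Section~\ref{sec:analysis} states the lemmas on the dynamics and derives Theorem~\ref{thm:main} from them. Section~\ref{sec:discussion} concludes. All five lemmas are proved in full in the appendix.

\section{Background}\label{sec:background}

\paragraph{Discounted MDPs and value functions.}
An MDP consists of a finite state space $\cS$, a finite action set $\mathcal{A}_s$ for each state $s$, a transition kernel, rewards $r(s,a)$ and a discount factor $\gamma$. A policy $\pi$ gives a distribution $\pi(\cdot\mymid s)$ on each $\mathcal A_s$ and generates a trajectory $(s^k,a^k)_{k\ge0}$. Its value function, Q-function and advantage function are
\begin{gather*}
V^\pi(s)\coloneqq\mathbb{E}\Big[\sum_{k\ge0}\gamma^k r(s^k,a^k)\,\Big|\,s^0=s\Big],\\
Q^\pi(s,a)\coloneqq r(s,a)+\gamma\,\mathbb{E}\big[V^\pi(s^1)\mymid s^0=s,\,a^0=a\big],
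\qquad
A^\pi(s,a)\coloneqq Q^\pi(s,a)-V^\pi(s).
\end{gather*}
Thus $V^\pi(s)=\sum_a\pi(a\mymid s)Q^\pi(s,a)$. We set $V^\star(s)\coloneqq\max_\pi V^\pi(s)$. With $\mu$ the uniform distribution on $\cS$, the \emph{visitation weight} of $s$ is
\[
w^\pi(s)\coloneqq\sum_{k\ge0}\gamma^k\,\mathbb{P}(s^k=s\mymid s^0\sim\mu,\pi).
\]
In the usual notation this is $d^\pi_\mu(s)/(1-\gamma)$.

\paragraph{Softmax policy gradient methods.}
The softmax policy with logits $\theta$ is $\pi_\theta(a\mymid s)\propto\exp(\theta(s,a))$. The softmax PG method is gradient ascent on $\theta\mapsto\mathbb{E}_{s\sim\mu}[V^{\pi_\theta}(s)]$ with stepsize $\eta$. By the standard formula for this gradient \citep[Section~5]{agarwal2021}, the update is
\begin{equation}\label{eq:update}
\theta^{(t+1)}(s,a)=\theta^{(t)}(s,a)+\eta\,w^{(t)}(s)\,\pi^{(t)}(a\mymid s)\,A^{(t)}(s,a),
\end{equation}
where the superscript $(t)$ refers to the policy $\pi^{(t)}\coloneqq\pi_{\theta^{(t)}}$. This formula is the only outside fact we use. The uniform initial policy is given by $\theta^{(0)}=0$. Since $\sum_a\pi(a\mymid s)A^\pi(s,a)=0$, we have
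\begin{equation}\label{eq:zerosum}
\sum_a\theta^{(t)}(s,a)=0\qquad\text{for all $s$ and $t$.}
\end{equation}

\section{Construction of a hard MDP}\label{sec:mdp}

From now on, $\gamma$, $|\cS|$ and $\eta$ satisfy the assumptions of Theorem~\ref{thm:main}.

\paragraph{Parameters.}
Define
\[
H\coloneqq\Big\lfloor\frac{1}{25(1-\gamma)}\Big\rfloor\ge1,\qquad
p_s\coloneqq 1-\gamma+2^{-s-7},\qquad
\tau_0\coloneqq0.4,\qquad \tau_s\coloneqq\tau_{s-1}-3p_s
\]
for $1\le s\le H$. Since $H(1-\gamma)+2^{-7}\le0.05$, we have
\begin{equation}\label{eq:params}
p_1+\dots+p_H\le0.05\qquad\text{and}\qquad 0.25\le\tau_s\le0.4\quad(0\le s\le H).
\end{equation}
The term $1-\gamma$ in $p_s$ ensures that $\eta\le p_s^2/2$. The term $2^{-s-7}$ lets the blow-up start from a delay that does not depend on $\gamma$.

\paragraph{State space partitioning.}
The state space consists of
\begin{itemize}
\item an absorbing state $\bot$, with one action and reward $0$;
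\item a set $\Sbuf$ of $\lceil|\cS|/4\rceil$ buffer states;
\item primary states $1,\dots,H$ and adjoint states $\overline1,\dots,\overline H$;
\item a set $\Sboost$ of booster states, made up of all remaining states.
\end{itemize}
As $2H+2\le|\cS|/4$, at least half of all states are boosters. We use ``state $0$'' as shorthand for a uniformly random buffer state, so that $V^\pi(0)$ is the average of $V^\pi$ over $\Sbuf$.

\paragraph{Probability transition kernel and reward function.}
For $1\le s\le H$, the actions are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
state & action & reward & next state\\
\midrule
buffer & $a_0$ & $-1$ & $\bot$\\
 & $a_1$ & $0$ & $\bot$\\
\midrule
adjoint $\sbar$ & $a_0$ & $-\gamma\tau_{s-1}$ & $\bot$\\
 & $a_1$ & $0$ & $s-1$\\
\midrule
primary $s$ & $a_0$ & $p_s-\gamma^2\tau_{s-1}$ & $\bot$\\
 & $a_1$ & $0$ & $\sbar$\\
 & $a_2$ & $p_s-(1-p_s)\gamma^2\tau_{s-1}$ & $\sbar$ with probability $p_s$, otherwise $\bot$\\
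\midrule
booster & $a_1$ & $0$ & drawn from $\nu$\\
\bottomrule
\end{tabular}
\end{center}
The distribution $\nu$ puts mass $3p_s$ on each of $s$ and $\sbar$ for every $1\le s\le H$, and adds the remaining mass to state $H$. By \eqref{eq:params}, the remaining mass is at least $0.7$. Action $a_1$ walks down the chain
\[
H\to\overline H\to H-1\to\cdots\to1\to\overline1\to\Sbuf\to\bot
\]
at no cost, action $a_0$ pays to quit, and action $a_2$ is a mixture of the two with a bonus of $p_s^2$.

\paragraph{Basic properties of the constructed MDP.}
The following facts hold for all policies and are checked in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $\pi$ be any policy and let $1\le s\le H$.
\begin{itemize}
\item[(i)] We have $r(s,a_0)\le-\tau_s$. All rewards and all Q-values lie in $[-1,0]$, and $V^\star\equiv0$.
\item[(ii)] If $\pi(a_1\mymid s)\le p_s$, then $V^\pi(s)\le-\tau_s$.
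\item[(iii)] Both $w^\pi(s)$ and $w^\pi(\sbar)$ lie in $[p_s,1]$. Every buffer state $b$ has $w^\pi(b)\le4/|\cS|$.
\end{itemize}
\end{lemma}

\section{Analysis: proof outline}\label{sec:analysis}

\subsection{Preparation: crossing times and step lengths}

For $0\le s\le H$, define the \emph{crossing time}
\[
t_s\coloneqq\min\big\{t:\ V^{(t)}(s)>-\tau_s\big\},
\]
with $\min\emptyset=\infty$. Before time $t_s$, the error at state $s$ is at least $\tau_s\ge0.25$. Our goal is a lower bound on $t_H$.

All Q-values lie in an interval of length one, so $|A^\pi(s,a)|\le1-\pi(a\mymid s)$. At every state, \eqref{eq:update} therefore gives
\begin{equation}\label{eq:step}
\big|\theta^{(t+1)}(s,a)-\theta^{(t)}(s,a)\big|\le\eta\,w^{(t)}(s)\,\pi^{(t)}(a\mymid s)\big(1-\pi^{(t)}(a\mymid s)\big).
\end{equation}
In particular, by Lemma~\ref{lem:basic}(iii), no logit moves by more than $\eta$ in one iteration.

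\subsection{A high-level picture}

In this informal paragraph we measure time by $\eta t$ and ignore logarithms and powers of $p_s$. Suppose that state $s-1$ has not crossed by time $T$. Until then the adjoint state $\sbar$ learns to quit, so its value is nearly constant. At state $s$, actions $a_0$ and $a_2$ are then nearly tied and $a_1$ looks worse. The potential $\Phi$ grows to at least $\sqrt T$, and its size comes from the term $e^{-\theta_1}$. For $s$ to cross, this term has to become small again. Since $\Phi$ cannot decrease, the term $e^{-\theta_0}$ must take over first. At the handover both terms are at least $\sqrt T$, so $e^{\theta_2}\ge T$ by \eqref{eq:zerosum}. The policy is then within $T^{-3/2}$ of always playing $a_2$, which cannot happen before time $T^{3/2}$.

\subsection{Proof outline}

\subsubsection*{Step 1: the buffer states are slow}

Each buffer state is rarely visited, and this provides the initial delay. The proof is in Appendix~\ref{app:speed}.

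\begin{lemma}\label{lem:buffer}
We have $\eta t_0>|\cS|/5$.
\end{lemma}

\subsubsection*{Step 2: approaching a vertex takes time}

Gradients are small near a deterministic policy, which limits how fast the iterates can approach one. This is also proved in Appendix~\ref{app:speed}.

\begin{lemma}\label{lem:speed}
For every primary or adjoint state $s$, every action $a\in\mathcal A_s$ and every $t\ge0$,
\[
\frac{1}{1-\pi^{(t)}(a\mymid s)}\le2+4\eta t.
\]
\end{lemma}

\subsubsection*{Step 3: a potential that never decreases}

Fix a primary state $s$ and write $p=p_s$. For $i\in\{0,1,2\}$, let $Q_i$, $A_i$ and $\pi_i$ be the Q-value, advantage and probability of $a_i$ at $s$. We drop the superscript $(t)$ when it is clear. Put
\[
u_i\coloneqq e^{-\theta(s,a_i)},\qquad Z\coloneqq\frac1{u_0}+\frac1{u_1}+\frac1{u_2},\qquad
\Phi\coloneqq(1-p)u_0+pu_1-u_2 .
\]
By \eqref{eq:zerosum} and the AM--GM inequality,
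\begin{equation}\label{eq:u}
u_0u_1u_2=1,\qquad Z=u_0u_1+u_1u_2+u_0u_2\ge3,\qquad \pi_i=\frac{1}{Zu_i}.
\end{equation}

The Q-values at $s$ depend on the policy only through the advantage of quitting at $\sbar$,
\[
x\coloneqq A(\sbar,a_0)=-\gamma\tau_{s-1}-V(\sbar).
\]
Indeed, substituting $\gamma V(\sbar)=-\gamma^2\tau_{s-1}-\gamma x$ into $Q_1=\gamma V(\sbar)$ and $Q_2=r(s,a_2)+p\gamma V(\sbar)$ gives
\begin{equation}\label{eq:Q}
Q_0=r(s,a_0),\qquad Q_1=Q_0-p-\gamma x,\qquad Q_2=Q_0-p\gamma x.
\end{equation}
Eliminating $x$ and subtracting $V(s)$, we obtain the key identity
\begin{equation}\label{eq:mixture}
A_2-(1-p)A_0-pA_1=p^2.
\end{equation}
Appendix~\ref{app:potential} turns this identity into the growth of $\Phi$.

\begin{lemma}\label{lem:potential}
Let $h^{(t)}\coloneqq\eta\,w^{(t)}(s)/Z^{(t)}$. For all $t\ge0$ and $i\in\{0,1,2\}$,
\begin{equation}\label{eq:ustep}
0\le u_i^{(t+1)}-u_i^{(t)}+h^{(t)}A_i^{(t)}\le\eta\,h^{(t)}\big|A_i^{(t)}\big|.
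\end{equation}
Moreover, $\Phi^{(0)}=0$ and
\begin{equation}\label{eq:Phi}
\Phi^{(t+1)}-\Phi^{(t)}\ge\frac{\eta p^3}{2Z^{(t)}}\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\subsubsection*{Step 4: the crossing times blow up}

Lemmas~\ref{lem:speed} and~\ref{lem:potential} make the high-level picture rigorous. We settle for the exponent $1.1$ so that all lower-order factors are absorbed. The proof is in Appendix~\ref{app:blowup}.

\begin{lemma}\label{lem:blowup}
Let $1\le s\le H$ and $T\ge p_s^{-40}$. If $\eta t_{s-1}>T$, then $\eta t_s>T^{1.1}$.
\end{lemma}

\subsubsection*{Step 5: putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_s\coloneqq(|\cS|/5)^{1.1^s}$. Since $|\cS|/5\ge2^{400}$ and $p_s\ge2^{-s-7}$, for $1\le s\le H$ we have
\[
\log_2T_{s-1}\ge400\Big(1+\frac{s-1}{10}\Big)=40(s+9)\ge\log_2\big(p_s^{-40}\big).
\]
Lemma~\ref{lem:buffer} and $H$ applications of Lemma~\ref{lem:blowup} thus give $\eta t_H>T_H$. Next, $|\cS|/5\ge|\cS|^{0.99}$, $\,0.99\cdot1.1^H\ge1.089^H\ge2^{H/10}$ and $H\ge\frac{1}{50(1-\gamma)}$. Hence
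\[
\eta t_H>T_H\ge|\cS|^{2^{\frac{1}{500(1-\gamma)}}}.
\]
Every $t$ in the range \eqref{eq:main} therefore satisfies $V^{(t)}(H)\le-\tau_H\le-0.25$. Recall that $V^{(t)}\le V^\star\equiv0$. A booster state moves to $H$ with probability at least $0.7$, so its error is at least $0.96\cdot0.7\cdot0.25>0.16$. At least half of the states are boosters, which proves \eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have derived the lower bound of \citet{li2023} from two facts about softmax PG. An affine relation among the Q-values of a state, with a large enough bonus, gives a monotone combination of the quantities $e^{-\theta(s,a)}$. And coming within $\varepsilon$ of a deterministic policy takes order $1/(\eta\varepsilon)$ iterations. The original analysis provides more detail than ours: it describes each logit of its instance stage by stage, whereas we only bound the crossing times from below.

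The assumption $\eta\le(1-\gamma)^2/2$ is needed in full only in Lemma~\ref{lem:potential}, where the bonus $p^2$ must dominate the discretization error. It would be interesting to find a potential that tolerates much larger stepsizes, or one that survives entropy regularization.

\appendix

\section{Basic properties of the constructed MDP (Lemma~\ref{lem:basic})}\label{app:basic}

\paragraph{Proof of Part (i).}
Write $p=p_s$. Since $\gamma\ge1-p$ and $\tau_{s-1}\le0.4$,
\[
(1-p)\,r(s,a_2)\le p-(1-p)^4\tau_{s-1}\le p-(1-4p)\tau_{s-1}\le3p-\tau_{s-1}=-\tau_s .
\]
In particular $r(s,a_2)$ is negative, and so
\begin{equation}\label{eq:rewards}
-0.4\le r(s,a_0)\le r(s,a_2)\le(1-p)\,r(s,a_2)\le-\tau_s .
\end{equation}
Thus all rewards lie in $[-1,0]$ and no Q-value is positive. Always playing $a_1$ earns $0$, so $V^\star\equiv0$. The bound $Q^\pi\ge-1$ follows by induction up the chain, with the boosters last. Indeed, every action other than $a_2$ has reward $0$ or leads to $\bot$, while $Q^\pi(s,a_2)\ge-0.4-p\ge-1$.

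\paragraph{Proof of Part (ii).}
We have $Q^\pi(s,a_1)\le0$, and the other two Q-values are at most $r(s,a_2)<0$. Hence $V^\pi(s)\le(1-p)\,r(s,a_2)\le-\tau_s$ by \eqref{eq:rewards}.

\paragraph{Proof of Part (iii).}
A trajectory visits each state other than $\bot$ at most once, so these states have weight at most $1$. It starts at a booster with probability at least $1/2$, so $s$ and $\sbar$ have weight at least $\gamma\cdot\frac12\cdot3p_s\ge p_s$. Finally, a trajectory visits $\Sbuf$ at most once, and at each time all buffer states are equally likely. Each of them therefore has weight at most $1/|\Sbuf|\le4/|\cS|$. \qed

\section{Two bounds on the speed of the iterates (Lemmas~\ref{lem:buffer}--\ref{lem:speed})}\label{app:speed}

\paragraph{Proof of Lemma~\ref{lem:buffer}.}
By \eqref{eq:step} and Lemma~\ref{lem:basic}(iii), each logit of a buffer state $b$ moves by at most $\eta/|\cS|$ per iteration. As long as $\eta t\le|\cS|/5$, both logits lie in $[-0.2,0.2]$, and hence
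\[
V^{(t)}(b)=-\pi^{(t)}(a_0\mymid b)\le-\frac{1}{1+e^{0.4}}<-0.4=-\tau_0 .
\]
Averaging over $b$ proves the lemma. \qed

\paragraph{Proof of Lemma~\ref{lem:speed}.}
Let $q_t\coloneqq1-\pi^{(t)}(a\mymid s)$ be the total probability of the other actions. Every action $a'$, including $a$ itself, satisfies $\pi^{(t)}(a'\mymid s)\big(1-\pi^{(t)}(a'\mymid s)\big)\le q_t$. By \eqref{eq:step}, each logit at $s$ moves by at most $\eta q_t$, so each probability is multiplied by at least $e^{-2\eta q_t}$. Using $e^z\le1+2z$ on $[0,1]$, we get
\[
\frac1{q_{t+1}}\le\frac{e^{2\eta q_t}}{q_t}\le\frac1{q_t}+4\eta .
\]
The lemma follows because $q_0\ge1/2$. \qed

\section{Growth of the potential (Lemma~\ref{lem:potential})}\label{app:potential}

Quantities without a superscript are taken at time $t$. By \eqref{eq:update}, $u_i^{(t+1)}=u_ie^{-z}$ with $z=\eta\,w(s)\pi_iA_i$. Here $|z|\le\eta\le1$, and $u_iz=hA_i$ by \eqref{eq:u}. Multiplying the inequalities
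\[
0\le e^{-z}-1+z\le z^2\le\eta|z|
\]
by $u_i$ gives \eqref{eq:ustep}.

All the $u_i$ start at $1$, so $\Phi^{(0)}=0$. Apply the lower bound in \eqref{eq:ustep} to $u_0$ and $u_1$, and the upper bound to $u_2$. Together with $|A_2|\le1$ and \eqref{eq:mixture}, this yields
\[
\Phi^{(t+1)}-\Phi^{(t)}\ge h\big(A_2-(1-p)A_0-pA_1-\eta\big)=h\,(p^2-\eta).
\]
Now \eqref{eq:Phi} follows from $\eta\le(1-\gamma)^2/2\le p^2/2$ and from $h\ge\eta p/Z$, which holds by Lemma~\ref{lem:basic}(iii). \qed

\section{Analysis for the blowing-up lemma (Lemma~\ref{lem:blowup})}\label{app:blowup}

We use the notation of Step 3, and set
\[
n\coloneqq\lceil T/\eta\rceil,\qquad B\coloneqq1+\log(5T),\qquad L\coloneqq T^{0.4},
\]
where $\log$ is the natural logarithm. Note that $T\ge p^{-40}\ge20^{40}$. By assumption, $V^{(t)}(s-1)\le-\tau_{s-1}$ for all $t<n$.

\subsection{Stage I: the potential becomes large by time $n$}

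\paragraph{The adjoint state learns to quit.}
For $t<n$ we have $Q^{(t)}(\sbar,a_1)=\gamma V^{(t)}(s-1)\le Q^{(t)}(\sbar,a_0)$, so $x^{(t)}\ge0$. The logits of $a_0$ and $a_1$ at $\sbar$ are $\phi^{(t)}\coloneqq\theta^{(t)}(\sbar,a_0)$ and $-\phi^{(t)}$. By \eqref{eq:update}, $\phi^{(t)}$ is nondecreasing up to time $n$, so $\pi^{(t)}(a_0\mymid\sbar)\ge1/2$ in this range. With Lemma~\ref{lem:basic}(iii), this gives $\phi^{(t+1)}-\phi^{(t)}\ge\eta p\,x^{(t)}/2$ for $t<n$. On the other hand, Lemma~\ref{lem:speed} gives $1+e^{2\phi^{(n)}}\le2+4\eta n\le5T$. Therefore
\begin{equation}\label{eq:sumx}
\sum_{t<n}\eta p\,x^{(t)}\le2\phi^{(n)}\le\log(5T).
\end{equation}

\paragraph{The terms $u_0$ and $u_2$ stay small.}
For $t<n$, \eqref{eq:Q} and $x^{(t)}\ge0$ show that $Q_0$ is the largest Q-value at $s$. By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:early}
V^{(t)}(s)\le r(s,a_0)\le-\tau_s\qquad\text{for all }t<n .
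\end{equation}
It also follows that $A_0\ge0$ and $-A_2\le Q_0-Q_2\le px$. The first inequality shows that $u_0$ does not increase. The term $u_2$ increases only when $A_2<0$. In that case \eqref{eq:ustep} and $h\le\eta/3$ bound the increase by $(1+\eta)h\,px\le\eta p\,x$. Summing with \eqref{eq:sumx}, we find
\begin{equation}\label{eq:small}
u_0^{(t)}\le1\qquad\text{and}\qquad u_2^{(t)}\le B\qquad\text{for all }t\le n .
\end{equation}

\paragraph{The potential grows.}
Let $Y^{(t)}\coloneqq\Phi^{(t)}+B$, which is at least $1$ by Lemma~\ref{lem:potential}. For $t<n$, \eqref{eq:small} gives $pu_1\le\Phi+u_2\le Y$, and so
\[
Z=u_1(u_0+u_2)+u_0u_2\le\frac{2BY}{p}+B\le\frac{3BY}{p}.
\]
Combining this with \eqref{eq:Phi},
\[
\big(Y^{(t+1)}\big)^2-\big(Y^{(t)}\big)^2\ge2Y^{(t)}\big(\Phi^{(t+1)}-\Phi^{(t)}\big)\ge\frac{\eta p^4}{3B}.
\]
Summing over $t<n$ yields $\Phi^{(n)}\ge p^2\sqrt{T/(3B)}-B$. To simplify this, put $y\coloneqq T^{1/20}\ge p^{-2}\ge400$. For such $y$ we have $3B=3+3\log5+60\log y\le y$. Hence
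\begin{equation}\label{eq:large}
\Phi^{(n)}\ge y^{-1}\sqrt{y^{19}}-y=y^{8.5}-y\ge2y^8=2L .
\end{equation}

\subsection{Stage II: a large potential forces a detour}

By \eqref{eq:large} and the monotonicity of $\Phi$,
\begin{equation}\label{eq:max}
\max\big\{u_0^{(t)},u_1^{(t)}\big\}\ge\Phi^{(t)}\ge2L\qquad\text{for all }t\ge n .
\end{equation}
Let $\sigma$ be the first time $t\ge n$ at which $u_1^{(t)}<2L$, with $\sigma=\infty$ if there is none. Since $u_0^{(n)}\le1$, \eqref{eq:max} shows that $\sigma>n$. For $n\le t<\sigma$, \eqref{eq:u} gives $\pi_1^{(t)}\le1/L\le p$, so $V^{(t)}(s)\le-\tau_s$ by Lemma~\ref{lem:basic}(ii). Together with \eqref{eq:early}, this proves $t_s\ge\sigma$.

It remains to show that $\eta\sigma>T^{1.1}$ when $\sigma$ is finite. At time $\sigma$ we have $u_0\ge2L$ by \eqref{eq:max}. We also have $u_1\ge2Le^{-\eta}\ge L$, because $u_1^{(\sigma-1)}\ge2L$ and a logit moves by at most $\eta$. Using $Z\ge1/u_2=u_0u_1$, we obtain
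\[
1-\pi_2^{(\sigma)}=\frac1Z\Big(\frac1{u_0}+\frac1{u_1}\Big)\le\frac{1}{2L^2}\cdot\frac{2}{L}=T^{-1.2}.
\]
Lemma~\ref{lem:speed} now gives $2+4\eta\sigma\ge T^{1.2}$. Since $T^{0.1}\ge20^4$, we conclude that $\eta t_s\ge\eta\sigma>T^{1.1}$. \qed

\end{document}
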